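# Age of Information in Overloaded Edge Servers with Drifting Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge servers process periodic frames from clients whose clocks never run at exactly the same rate. We study $N$ clients with nominal period $\tau$ and independent, uniformly distributed period errors of relative size at most $\delta$. They share a First In First Out (FIFO) server, which discards a frame when its successor is generated. In units of $\tau/N$, the processing time $S$ has any fixed distribution with $\operatorname{ess\,inf}S<1<\mathbb E[S]<\infty$, so the server is overloaded. We let $N\to\infty$ and $\delta\to0$, and derive an explicit exponent $\kappa\in(0,\infty]$ from the Laplace transform of $S$. Measured in periods, the expected Age of Information (AoI) is $(N\delta)^{-(1-\kappa)^++o(1)}$ if $N\delta\to0$ subexponentially in $N$, is bounded if $N\delta$ is of order one, and is $e^{\Theta(N\delta)}$ if $N\delta\to\infty$. When $\kappa<1$, making the clocks more accurate thus makes the age diverge, although the mean Peak AoI (PAoI) stays bounded. The cause is a power-law tail of index $\kappa$, which occurs even with bounded processing times. Processor sharing keeps the age bounded in all three regimes.

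## I. Introduction

Extended reality headsets and connected vehicles offload a steady stream of frames to nearby servers. What matters to these applications is how old the latest processed frame is, which the AoI measures [1]. When many clients share a server, their AoI depends on the service policy and on the relative timing of their frames.

Chiariotti [2] analyzed this system under FIFO and Generalized Processor Sharing (GPS), with exponential processing times and fixed offsets between clients. His numerical results suggest that FIFO can give better PAoI percentiles, while GPS is more robust when one client's offset is displaced. He left other processing time distributions to future work.

Real drift does more than displace one offset. Free-running clocks have slightly different rates, so the offsets keep moving and eventually visit every configuration. One might expect this motion to average out the effect of the offsets, and better clocks to be harmless.

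In this work, we show that both expectations can fail for an overloaded FIFO server. The model is the one in the abstract: many clients, constant clock errors, and a general processing time distribution. Our contributions are:

- We prove that, with accurate clocks, a client's age exceeds $x$ periods for a fraction $x^{-\kappa+o(1)}$ of the time, and we give $\kappa$ in closed form. This holds for $x$ subexponential in $N$ and almost up to $1/(N\delta)$ (Theorem 1).
- We determine how every moment of the age scales with the clock tolerance (Theorem 2). If $\kappa<1$, the expected AoI stays within a bounded number of periods **if and only if $\delta$ is of order $1/N$**.
- We show that preemptive Last In First Out (LIFO) service has the same exponent, that GPS is unaffected, and that neither the delivery ratio nor the mean PAoI reveals the divergence caused by accurate clocks.

Exponential processing times have $\kappa=\infty$, so the power law is absent from the model of [2]. An inverse Gaussian distribution with the same mean and variance has $\kappa<1$ at every load above $1.16$.

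Sec. II reviews related work and Sec. III defines the model. Sec. IV derives the tail of the age and Sec. V its moments. Sec. VI gives examples and design insights, and Sec. VII concludes.

## II. Related Work

Besides [2], the age of periodic sources sharing a server has been studied through PAoI violation bounds for scheduled sources [3] and through network calculus bounds for sources with random phases [4]. The workload of a queue fed by periodic sources with uniform phases is a classical subject [5]. Fluid limits are known for overloaded multiclass FIFO queues with abandonment [6]. They suggest that clients with much shorter deadlines are shut out, which is the mechanism of our third regime, but they do not resolve runs of losses of a single client.

Floyd and Jacobson [7] showed that the phases of periodic flows can make a drop-tail router discriminate between them, and proposed randomization as a remedy. In the AoI literature, [8] treats drift between a transmitter and its receiver, and [9] observes that mismatched periods let the ages of several sensors average over their relative phases. To our knowledge, no published work gives the age tail, or its dependence on clock accuracy, for a shared queue with drifting clients.

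Our mechanism has close relatives elsewhere. In static Poisson wireless networks, rare frozen configurations can make the mean local delay infinite [10], and the effect of mobility on such networks is studied in [11], [12]. Retransmissions can turn light-tailed inputs into power-law delays [13]. The idea that traps of logarithmic size produce polynomial waiting times comes from random walks in random environments [14], and a walk constrained by a frozen random wall is studied, for zero drift, in [15]. We borrow this trap picture. The new steps are to find the traps in the clock offsets, to compute their optimal shape and cost, and to control how drift destroys them.

## III. System Model

Let $N$ clients share a server of unit speed. We choose the time unit so that the nominal period is $\tau=N$. Client $j$ generates frames with period

$$\tau_j=N+\varepsilon\xi_j,\qquad \varepsilon=N\delta,$$

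where the $\xi_j$ are independent and uniform on $[-1,1]$, and are drawn once. The initial phases are independent and uniform. The processing times, or *sizes*, are independent copies of a variable $S>0$ with

$$s_0:=\operatorname{ess\,inf}S<1<\rho:=\mathbb E[S]<\infty. \tag{1}$$

Thus the nominal load is $\rho>1$, but the server could keep up if all frames were short. The law of $S$ is fixed, and all limits have $N\to\infty$ and $\delta\to0$. We write $\Sigma_k$ for a sum of $k$ independent sizes, and $c,C$ for positive constants independent of $N$, $\delta$ and $\xi$.

As in [2], a frame that is unfinished when its client generates the next one is *dropped*, even if it is in service. Otherwise it is *delivered*. Under FIFO, the server works on the oldest frame present, so the new frame joins the back of the queue. The policy is FIFO unless stated otherwise.

To define the steady state, number all frames in order of generation, with generation times $g_n$, deadlines $d_n$ and sizes $S^{(n)}$. The time $D_n$ by which all frames up to $n$ have left satisfies

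$$D_n=\max\big\{D_{n-1},\ \min\{\max(D_{n-1},g_n)+S^{(n)},\,d_n\}\big\}.$$

This map is continuous and nondecreasing in $D_{n-1}$, and $D_n\le g_n+N+\varepsilon$. Starting empty ever further in the past therefore gives a stationary regime that is a function of the input, as in Loynes' construction [16].

Fix a client $i$. Its frame $m$ has size $S_m$ and generation time $t_m=t_0+m\tau_i$. Its AoI $\Delta$ is the time since the generation of its latest delivered frame, and its PAoI is the AoI just before a delivery. Probabilities are conditional on $\xi$ unless stated otherwise, and a bar denotes the average over $\xi$. For $\alpha>0$, define

$$A_\alpha=\mathbb E[(\Delta/\tau)^\alpha].$$

If $\delta>0$, the frequencies $1/\tau_j$ are almost surely rationally independent. The input is then ergodic, and $A_\alpha$ is also the almost sure time average of $(\Delta/\tau)^\alpha$.

Let $Q(x)$ be the probability that frames $0,\dots,x-1$ of client $i$ are all dropped, with $Q(0)=1$. Every frame leaves within one period, so for integers $x\ge1$,

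$$Q(x)\le \mathbb P(\Delta>x\tau_i)\le Q(x-1). \tag{2}$$

Consequently,

$$c\,x^\alpha Q(x)\le A_\alpha\le C\Big(1+\sum_{n\ge1}n^{\alpha-1}Q(n)\Big). \tag{3}$$

Finally, let $\phi(\theta)=-\ln\mathbb E[e^{-\theta S}]$. This function is increasing, unbounded and strictly concave, and $\phi(\theta)/\theta$ decreases from $\rho$ to $s_0$. By (1), there is a unique $\theta_*>0$ with $\phi(\theta_*)=\theta_*$. The exponent in our results is

$$\boxed{\ \kappa=\int_{\theta_*}^\infty\Big(\frac1{\phi(\theta)}-\frac1\theta\Big)\frac{d\theta}{\theta}\ \in(0,\infty].\ } \tag{4}$$

## IV. Analysis: Tail of the Age

**Theorem 1.** *Assume (1) and fix $\eta>0$. Let the integer $x$ tend to infinity with $\ln x=o(N)$ and $\varepsilon x^{1+\eta}\le1$. Then, uniformly in $\xi$,*

$$\frac{\ln Q(x)}{\ln x}\to-\kappa\qquad\text{and}\qquad\frac{\ln\mathbb P(\Delta>x\tau_i)}{\ln x}\to-\kappa .$$

*For the upper bounds, $\varepsilon x\le1$ suffices in place of $\varepsilon x^{1+\eta}\le1$.*

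By (2), it is enough to treat $Q$. The idea is that a client is starved when a dense cluster of other clients generates frames just before it. A suitably shaped cluster of order $\ln x$ clients starves it for $x$ periods, and the most likely such cluster has probability about $x^{-\kappa}$.

### A. Delivery Conditions

For a set $\mathcal J$ of clients, let $W_m^{\mathcal J}(t)$ be the total size of the frames they generate in $(t_m-t,t_m)$. We omit $\mathcal J$ when it contains all clients.

**Lemma 1.**

*(a) If $S_m+W_m(t)\le t-2\varepsilon$ for some $t\le N-\varepsilon$, then frame $m$ is delivered.*

*(b) Suppose that $\rho\sum_{j\in\mathcal J}1/\tau_j>1$, and that $\tau_j\ge\tau_i-d$ for all $j\in\mathcal J$, where $d\in\mathbb R$. Almost surely, if frame $m$ is delivered, then $S_m+W_m^{\mathcal J}(t)\le t+d$ for some $t>0$.*

*Proof.* (a) All frames generated by time $t_m-t$ have left by $t_m-t+N+\varepsilon\ge t_m$. From then on, at most $t-2\varepsilon$ units of work are needed to finish frame $m$. It therefore finishes by $t_m+N-\varepsilon\le t_m+\tau_i$.

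(b) If every frame of $\mathcal J$ generated before $t_m$ were delivered, we would have $W_m^{\mathcal J}(t)\le t+N+\varepsilon$ for all $t$, contradicting the law of large numbers. Let the last dropped one be generated at $t_m-t$. It stays in the system until at least $t_m-t+\tau_i-d$, and no later frame is served before it leaves. Frame $m$ and all frames counted in $W_m^{\mathcal J}(t)$ are thus fully processed between that time and $t_m+\tau_i$. ∎

The intervals $(t_m-t,t_m]$ in part (a) are disjoint for different $m$. Given the phases, the sufficient conditions for different frames are therefore independent.

**Lemma 2.** *Let $\lambda\rho>1$. If $i\notin\mathcal J$ and $\sum_{j\in\mathcal J}1/\tau_j\ge\lambda$, then for all $T\ge0$,*

$$\mathbb P\big(W_m^{\mathcal J}(t)\le t+2\text{ for some }t\ge T\big)\le Ce^{-cT},$$

*where $c,C$ depend only on $\lambda$ and the law of $S$.*

*Proof.* Choose $\theta>0$ so small that $a=\mathbb E[e^{-\theta S}]$ satisfies $c:=\lambda(1-a)-\theta>0$. In a window of length $n$, client $j$ generates $\lfloor n/\tau_j\rfloor$ frames, plus one more with probability equal to the fractional part of $n/\tau_j$. The generating function of this count at $a$ is at most $e^{-(1-a)n/\tau_j}$. Chernoff's bound gives $\mathbb P(W_m^{\mathcal J}(n)\le n+3)\le e^{3\theta-cn}$. Sum over the integers $n\ge\lfloor T\rfloor$. ∎

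For $j\ne i$, define the *position* $y_j(m)$ as the time elapsed at $t_m$ since client $j$ last generated a frame. The $y_j(0)$ are independent and uniform on $[0,\tau_j)$, and

$$y_j(m)=\big(y_j(0)+mv_j\big)\bmod\tau_j,\qquad v_j=\tau_i-\tau_j,\quad |v_j|\le2\varepsilon. \tag{5}$$

### B. Shape of the Critical Cluster

Chernoff's bound gives

$$\mathbb P(\Sigma_k\le t)\le e^{\theta t-k\phi(\theta)}\qquad(\theta>0). \tag{6}$$

The right side can be made smaller than $e^{-L}$ exactly when $k>Lh(t/L)$, where

$$h(u)=\inf_{\theta>0}\frac{1+\theta u}{\phi(\theta)}.$$

The function $h$ is nondecreasing, concave and continuous, with $h(0)=0$. In particular, it is subadditive. The Poisson cost of raising the density of clients from $1$ to $w$ is $\Lambda(w)=w\ln w-w+1$ for $w\ge1$. We set $\Lambda(w)=0$ for $w\le1$.

**Lemma 3.** *Each line $u\mapsto(1+\theta u)/\phi(\theta)$ touches $h$ at a positive point, and*

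$$\int_0^\infty\Lambda(h'(u))\,du=\int_{\theta_*}^\infty\frac{1}{\phi(\theta)}\,d\ln\frac{\theta}{\phi(\theta)}=\kappa. \tag{7}$$

*Proof.* Fix $\theta$, and put $k=1/(\phi(\theta)-\theta\phi'(\theta))>0$ and $u=k\phi'(\theta)$. The concave function $\vartheta\mapsto k\phi(\vartheta)-\vartheta u$ attains its maximum at $\theta$, where it equals $1$. Hence $h(u)=k=(1+\theta u)/\phi(\theta)$.

Next, $\Lambda(v)=\int_1^\infty(v-w)^+\,dw/w$. By Tonelli's theorem and concavity,

$$\int_0^\infty\Lambda(h'(u))\,du=\int_1^\infty\sup_{u\ge0}\big(h(u)-wu\big)\frac{dw}{w}.$$

For $w=\theta/\phi(\theta)$, the supremum is $1/\phi(\theta)$ by the first step. For $w\ge1/s_0$ it is zero, since $h(u)\le u/s_0$. Changing variables gives the first equality in (7). The second follows from $\int_{\theta_*}^\infty\phi'/\phi^2\,d\theta=1/\theta_*$. ∎

Let $u_*$ be the point where the line for $\theta_*$ touches $h$. That line has slope one, so $h'\ge1$ before $u_*$ and $h'\le1$ after it.

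### C. Upper Bound

Let $L=\ln x$ and assume $\varepsilon x\le1$. Fix $\gamma\in(0,1)$ and a positive integer $R$. Put $b=u_*/R$ and

$$w_r=\frac{h(rb)-h((r-1)b)}{b}\quad(1\le r\le R),\qquad w_{R+1}=1 .$$

These numbers are nonincreasing in $r$. Let $n_r$ count the clients whose initial position lies in the arc $[-2,rbL+4]$ modulo $\tau_j$. By (5), for every $0\le m<x$, at most $n_r$ frames are generated in $(t_m-rbL-2,t_m)$. Define

$$\mathcal B=\{n_r>(1-\gamma)Lh(rb)-1\text{ for all }r\le R\}.$$

Suppose that $\mathcal B$ fails at some $r$, and put $u=rb$ and $k=\lfloor(1-\gamma)Lh(u)\rfloor\ge n_r+1$. Each of the $x$ frames then satisfies the condition of Lemma 1(a), independently, with probability at least $\mathbb P(\Sigma_k\le uL)$.

Cramér's theorem [17, Sec. 2.2] states that, for $a>s_0$,

$$k^{-1}\ln\mathbb P(\Sigma_k\le ka)\to-\sup_{\theta\ge0}(\phi(\theta)-\theta a).$$

We apply it with $a=u/((1-\gamma)h(u))>s_0$. Since $h(u)\phi(\theta)\le1+\theta u$ for all $\theta$, it gives $\mathbb P(\Sigma_k\le uL)\ge x^{-1+\gamma-o(1)}$. Thus

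$$Q(x)\le\mathbb P(\mathcal B)+\exp(-x^{\gamma-o(1)}).$$

To bound $\mathbb P(\mathcal B)$, let $Z=\sum_{r\le R} n_r\ln(w_r/w_{r+1})$. On $\mathcal B$, summation by parts gives

$$Z\ge(1-\gamma)bL\sum_{r\le R}w_r\ln w_r-O(1).$$

A client that lies in the $r$-th arc and in no smaller one contributes a factor $w_r$ to $e^Z$. The positions are independent and $\sum_{j\ne i}1/\tau_j\le1$, so

$$\mathbb E[e^Z]\le\exp\Big(bL\sum_{r\le R}(w_r-1)+O(1)\Big).$$

Markov's inequality now yields

$$\limsup\frac{\ln Q(x)}{L}\le-b\sum_{r\le R}\big[(1-\gamma)w_r\ln w_r-w_r+1\big].$$

Let $\gamma\to0$ and then $R\to\infty$. By Fatou's lemma and Lemma 3, $\liminf_R b\sum_r\Lambda(w_r)\ge\kappa$. This proves the upper bound, including the case $\kappa=\infty$.

### D. Lower Bound

We may assume $\kappa<\infty$. Again let $L=\ln x$. For integers $q\ge0$, define $\theta_q$ by $\phi(\theta_q)=2^q$. Concavity gives $\theta_{q+1}\ge2\theta_q$. Moreover,

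$$\sum_{q\ge0}2^{-q}\ln\frac{\theta_q}{\theta_0}=\sum_{q\ge0}2^{-q}\ln\frac{\theta_{q+1}}{\theta_q}\le2\int_{\theta_0}^\infty\frac{d\theta}{\theta\phi(\theta)}<\infty. \tag{8}$$

By Lemma 1(b), the delivery of frame $m$ requires

$$S_m+W_m(t)\le t+2\varepsilon\quad\text{for some }t>0. \tag{9}$$

By Lemma 2, we can fix $H$ so large that, for large $x$, the probability that (9) holds for some $0\le m<x$ and some $t\ge HL$ is at most $x^{-\kappa-1}$. We exclude the smaller values of $t$ by building a cluster.

*Step 1: the cluster.* Fix a large integer $q_0$, and put $b=1/\theta_{q_0}$ and $R=\lceil H/b\rceil$. Choose $q_1$ with $4L\le2^{q_1}<8L$. Let $\mathcal T$ be the event that the initial positions meet both of the following conditions:

- For $q_0\le q\le q_1$, the cell $U_q=\big(L/(4\theta_q),\,L/(2\theta_q)\big]$ contains exactly $k_q=\lceil8L2^{-q}\rceil$ clients.
- For $1\le r\le R$, the cell $V_r=(rbL,(r+1)bL]$ contains exactly $\lceil w_rbL\rceil$ clients, where now $w_r=\max\{1,[h((r+1)b)-h(rb)]/b\}$.

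The cells are disjoint. Their total length $\ell$ and total occupancy $n$ are $O(L)=o(N)$.

*Step 2: its probability.* Write $n_I$ for the occupancy prescribed for a cell $I$. Counting assignments of clients to cells gives

$$\mathbb P(\mathcal T)\ge\Big(\frac{N-n}{N+1}\Big)^{n}\Big(1-\frac{\ell}{N-1}\Big)^{N-1}\prod_I\frac{|I|^{n_I}}{n_I!}=e^{o(L)}\prod_I\frac{e^{-|I|}|I|^{n_I}}{n_I!}.$$

By Stirling's formula, the cells $V_r$ contribute $\exp(-bL\sum_r\Lambda(w_r)-o(L))$. By Jensen's inequality and Lemma 3, $b\sum_r\Lambda(w_r)\le\kappa$.

For the cells $U_q$, use $k!\le k^k$, $k_q\le16L2^{-q}$ and $k_q/|U_q|\le64\theta_q$. They contribute at least $e^{-\omega L}$, where

$$\omega=\sum_{q\ge q_0}\Big(\frac1{4\theta_q}+16\cdot2^{-q}\ln(64\theta_q)\Big).$$

By (8), $\omega\to0$ as $q_0\to\infty$. We have shown that $\mathbb P(\mathcal T)\ge x^{-\kappa-\omega-o(1)}$.

*Step 3: it persists.* By (8), $\ln\theta_{q_1}=o(2^{q_1})=o(L)$. During $x$ periods, each position moves by at most

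$$2\varepsilon x\le2x^{-\eta}\le L/(4\theta_{q_1})$$

for large $x$. The clients of $U_q$ therefore stay in $(0,3L/(4\theta_q)]$, and those of $V_r$ move by at most $bL/4$. Also, $2\varepsilon\le L/(4\theta_{q_1})$.

*Step 4: it blocks deliveries.* Fix initial positions in $\mathcal T$ and a frame $0\le m<x$. We bound the probability of (9) over three kinds of ranges of $t$.

1. If $t\le L/\theta_{q_1}$, then (9) requires $S_m\le2L/\theta_{q_1}$. By (6) with $\theta=\theta_{q_1}$, this has probability at most $e^{2L-4L}=x^{-2}$.

2. If $L/\theta_{q+1}<t\le L/\theta_q$ with $q_0\le q<q_1$, the window contains a frame from every client of $U_{q+1}$. Their sizes must sum to at most $2L/\theta_q$. By (6) with $\theta=\theta_q$, this has probability at most $\exp(2L-2^qk_{q+1})\le x^{-2}$.

3. If $rbL<t\le(r+1)bL$ with $1\le r\le R$, the window contains a frame from every client of $U_{q_0}$, $U_{q_0+1}$ and $V_1,\dots,V_{r-2}$. Since $h(b)\le2^{1-q_0}$, the first two cells supply at least $6Lh(b)$ frames. The others supply at least $L[h((r-1)b)-h(b)]$. With $u=(r+2)b$, subadditivity shows that the total is at least $L[h(u)+2h(b)]$. Their sizes must sum to at most $uL$. By the definition of $h$, some fixed $\theta$ satisfies $[h(u)+2h(b)]\phi(\theta)>1+\theta u$. Then (6) bounds the probability by $x^{-1-c}$.

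These $O(\ln L)$ ranges cover $(0,HL]$. A union bound over the ranges and the $x$ frames gives

$$Q(x)\ge(1-o(1))\,\mathbb P(\mathcal T)-x^{-\kappa-1}.$$

Hence $\liminf\ln Q(x)/L\ge-\kappa-\omega$ whenever $\omega<1$. Letting $q_0\to\infty$ completes the proof of Theorem 1. All estimates used only $|\xi_j|\le1$, so they are uniform in $\xi$. ∎

## V. Analysis: Moments of the Age

**Theorem 2.** *Assume (1), fix $\alpha>0$, and let $N\to\infty$ and $\delta\to0$, with $\varepsilon=N\delta$.*

*(i) If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(N)$, then*

$$\bar A_\alpha=\varepsilon^{-(\alpha-\kappa)^++o(1)},$$

*and $\bar A_\alpha=O(1)$ when $\alpha<\kappa$. Also, $\ln A_\alpha/\ln(1/\varepsilon)\to(\alpha-\kappa)^+$ in probability over $\xi$. If $\varepsilon\le N^{-a}$ for some $a>0$, this convergence is uniform over all $N$ clients.*

*(ii) If $\varepsilon$ stays bounded away from $0$ and $\infty$, then $\bar A_\alpha=O(1)$.*

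*(iii) If $\varepsilon\to\infty$, then $\bar A_\alpha=e^{\Theta(\varepsilon)}$.*

*If $\kappa<\alpha$, then $\bar A_\alpha=O(1)$ if and only if $\delta=\Theta(1/N)$.*

### A. Dispersal of Clusters

Theorem 1 covers times over which the offsets barely move. We now show that drift cuts off the power law at longer times.

**Lemma 4.** *Let $\varepsilon>0$ and $z=\varepsilon x/(1+\varepsilon)$. For each $M\ge1$ there is a constant $C$ such that, for $N$ large, $\delta$ small and all $x\ge1$,*

$$\bar Q(x)\le\exp\big(-xe^{-C(1+\varepsilon)}\big)+Cz^{-M}.$$

*Proof.* We may assume $z\ge1$. Choose $s\in(s_0,1)$ and $\gamma>0$ with $s(1+4\gamma)\le1$. Put

$$K=K_0(1+\varepsilon),\qquad K_0=\gamma^{-1}\max\{2/s,\,8,\,6M\},\qquad K'=K+4\varepsilon.$$

For large $N$ and small $\delta$, we have $K'\le N-\varepsilon$ and $\sum_{j\ne i}K'/\tau_j\le(1+\gamma)K$.

Call frame $m$ *good* if at most $(1+3\gamma)K$ positions $y_j(m)$ lie in $(0,K)$. Since $s((1+3\gamma)K+1)\le K-2\varepsilon$, a good frame satisfies the condition of Lemma 1(a) with probability at least

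$$\mathbb P(S\le s)^{(1+3\gamma)K+1}\ge e^{-C(1+\varepsilon)}.$$

Let $f_j$ be the fraction of $m\in\{0,\dots,x-1\}$ with $y_j(m)\in(0,K)$. If $\sum_jf_j\le(1+2\gamma)K$, then at least a fraction $\gamma/(1+3\gamma)$ of the frames are good. By independence, this case gives the first term of the bound.

It remains to show that $\sum_jf_j>(1+2\gamma)K$ has probability $O(z^{-M})$ over the phases and $\xi$. Client $j$ travels a distance $x|v_j|=(1+\varepsilon)z|\xi_i-\xi_j|$. Call it *slow* if $|\xi_i-\xi_j|<z^{-2/3}$, and *fast* otherwise.

*Slow clients.* Given $\xi_i$, the other clients are independent. Each is slow with probability at most $z^{-2/3}$. A slow client has $f_j>0$ with probability at most $(K+(1+\varepsilon)z^{1/3})/\tau_j$. The number of slow clients with $f_j>0$ thus has mean $\mu\le C(1+\varepsilon)z^{-1/3}$. It reaches $k=\lceil3M(1+\varepsilon)\rceil$ with probability at most $\min\{1,(e\mu/k)^k\}=O(z^{-M})$. Otherwise, the slow clients contribute at most $3M(1+\varepsilon)\le\gamma K/2$ to $\sum_jf_j$.

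*Fast clients.* Condition on $\xi$ and extend (5) to real $m$. Let $F_j$ be the fraction of $m\in[0,x]$ for which $y_j(m)$ lies in the arc $(-2\varepsilon,K+2\varepsilon)$. Then $F_j\ge f_j$ and $\mathbb E[F_j]=K'/\tau_j$. Each complete revolution spends exactly the fraction $K'/\tau_j$ of its time in the arc, so

$$|F_j-K'/\tau_j|\le\frac{K'}{x|v_j|}\le\beta:=(K_0+4)z^{-1/3}.$$

It follows that $\operatorname{Var}F_j\le2\beta K'/\tau_j$, and the variances sum to at most $2\beta(1+\gamma)K$. By Bernstein's inequality, the sum of the $F_j$ over fast clients exceeds its mean by $\gamma K/2$ with probability at most $\exp(-cz^{1/3})$.

Outside these two events, $\sum_jf_j\le(1+\gamma)K+\gamma K/2+\gamma K/2$, as required. ∎

### B. Proof of Theorem 2

*Part (i).* The age is at least the time since the last generation, so $A_\alpha\ge c$. If $\kappa<\alpha$, apply (3) and Theorem 1 with $x=\lfloor\varepsilon^{-1/(1+\eta)}\rfloor$, and let $\eta\to0$. Together, these give $A_\alpha\ge\varepsilon^{-(\alpha-\kappa)^++o(1)}$ for every $\xi$.

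For the upper bound, fix $\eta>0$ and $\kappa'\in(0,\kappa)$ with $\kappa'\ne\alpha$. Theorem 1 holds along every admissible sequence, so $Q(x)\le Cx^{-\kappa'}$ for all $x\le1/\varepsilon$ and all $\xi$, once $N$ is large. Since $Q$ is nonincreasing, (3) gives

$$A_\alpha\le C\big(1+\varepsilon^{\kappa'-\alpha(1+\eta)}+Y\big),\qquad Y=\sum_{x>\varepsilon^{-1-\eta}}x^{\alpha-1}Q(x).$$

By Lemma 4, $\bar Y\le C\varepsilon^{\eta M-\alpha(1+\eta)}$ for every large $M$. Thus $\bar Y$ is smaller than any fixed power of $\varepsilon$.

Letting $\kappa'\uparrow\kappa$ and $\eta\downarrow0$ proves the estimate for $\bar A_\alpha$. When $\alpha<\kappa$, choosing $\kappa'>\alpha(1+\eta)$ gives boundedness. By Markov's inequality, the probability over $\xi$ that $Y>1$ is also smaller than any fixed power of $\varepsilon$. This proves convergence in probability, and allows a union bound over the clients when $\varepsilon\le N^{-a}$.

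*Part (ii) and the upper bound in (iii).* Here $z\ge cx$. Lemma 4 with $M>\alpha$, together with (3), gives $\bar A_\alpha\le e^{C(1+\varepsilon)}$.

*Lower bound in (iii).* Choose $\eta>0$ with $(1-2\eta)\rho>1$, and let $\mathcal J=\{j\ne i:\xi_j\ge-1+2\eta\}$. With probability $\eta/2-o(1)$ over $\xi$, we have both $\xi_i\le-1+\eta$ and $\sum_{j\in\mathcal J}1/\tau_j\ge1-2\eta$.

On this event, Lemma 1(b) applies with $d=-\eta\varepsilon$. A delivery requires $W_m^{\mathcal J}(t)\le t-\eta\varepsilon$, which forces $t\ge\eta\varepsilon$. By Lemma 2, each frame is delivered with probability at most $p=Ce^{-c\varepsilon}$. A union bound gives $Q(\lfloor1/(2p)\rfloor)\ge1/2$, and (3) gives $\bar A_\alpha\ge e^{\Omega(\varepsilon)}$.

*The final claim.* Parts (ii) and (iii) leave only subsequences along which $\varepsilon\to0$, at any speed. Take $x=\lfloor\min\{N,\varepsilon^{-1/2}\}\rfloor$. Theorem 1 and (3) give $A_\alpha\ge x^{\alpha-\kappa-o(1)}\to\infty$. ∎

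### C. LIFO and GPS Operation

**Proposition 1.** *Theorem 1 and parts (i) and (ii) of Theorem 2 also hold for preemptive-resume LIFO service, with the same $\kappa$.*

*Proof.* Let $W_m(t)$ now be the work generated in $(t_m,t_m+t)$, and measure positions forward in time. This only changes the sign of $v_j$ in (5).

While frame $m$ is present, the server works only on it and on later frames. It is therefore delivered if $S_m+W_m(t)\le t$ for some $t\le N-\varepsilon$. This replaces Lemma 1(a).

Conversely, suppose it is delivered at $t_m+t$. All frames generated in between have then left. If $t<N-\varepsilon$, none of them was dropped, so (9) holds. Otherwise, those generated in $(t_m+2\varepsilon,t_m+t)$ were not dropped, and have total size at most $t$. For $\varepsilon\le1$, Lemma 2 applied to this window bounds the probability by $Ce^{-cN}$. This term is negligible in Sec. IV-D because $\ln x=o(N)$. The rest of the proofs is unchanged. ∎

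Under GPS, the frames present share the server equally. There are at most $N$ of them, so every frame of size at most $1-\delta$ is delivered. Hence

$$Q(x)\le\mathbb P(S>1-\delta)^x$$

for all offsets and all $\xi$. By (1) and (3), every moment of $\Delta/\tau$ stays bounded as $\delta\to0$, whatever $N\delta$ does.

## VI. Examples and Design Insights

### A. Processing Time Distributions

By (4), $\kappa$ is finite exactly when $\int^\infty d\theta/(\theta\phi(\theta))<\infty$. This condition says that very *short* frames are rare. It holds whenever there is a minimum processing time, since then $\phi(\theta)\ge s_0\theta$. It also holds for lognormal sizes, where $\phi(\theta)\ge c\ln^2\theta$ for large $\theta$. It fails for exponential and gamma sizes, where $\phi$ grows logarithmically.

For inverse Gaussian sizes with mean $\rho$ and coefficient of variation $\chi$,

$$\phi(\theta)=\chi^{-2}\big(\sqrt{1+2\chi^2\rho\theta}-1\big).$$

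With $w=\theta/\phi(\theta)$, this becomes $\phi=2(\rho w-1)/\chi^2$. Then (7) gives

$$\kappa=\frac{\chi^2}{2}\int_1^\infty\frac{dw}{w(\rho w-1)}=\frac{\chi^2}{2}\ln\frac{\rho}{\rho-1}.$$

In regime (i), the expected AoI in periods is therefore bounded below the critical load $\rho_c=1/(1-e^{-2/\chi^2})$ and diverges above it. For $\chi=1$, we get $\rho_c\approx1.157$. For $\chi=1/2$, we get $\rho_c\approx1.0003$. At the load $\rho=1.6$, one of those considered in [2], $\chi=1$ gives $\kappa\approx0.49$, so the expected AoI grows roughly as $\tau/\sqrt{N\delta}$.

### B. Choice of Metric

Assume $\varepsilon\le1$, and choose a constant $t$ with $\mathbb P(S\le t-2)\ge1/2$. For large $N$, the window $(t_m-t,t_m)$ is empty with probability at least $e^{-2t}$. By Lemma 1(a), every client delivers at least a fraction $\sigma=e^{-2t}/2$ of its frames in steady state.

The mean PAoI is then at most $\tau_i(1+1/\sigma)$, and every fixed PAoI percentile is $O(\tau)$ by Markov's inequality. These metrics stay bounded even when the average AoI diverges, because a long outage contributes only one peak.

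### C. Choice of Clocks

For a FIFO server with $\kappa<1$, Theorem 2 identifies two ways to fail. If $\delta\ll1/N$, clusters disperse too slowly, and each client in turn is starved behind one. If $\delta\gg1/N$, the clients with the shortest periods almost always expire before they are served.

Part (ii) suggests a remedy that needs no feedback and no change to the server. Each client draws its period once, uniformly from an interval whose width is of the order of $\tau/N$. If the server can be changed, GPS avoids both failures.

## VII. Conclusion

We determined how the AoI of an overloaded FIFO edge server scales with the accuracy of its clients' clocks, for any processing time distribution satisfying (1). One explicit exponent governs both the tail of the age and the divergence of its moments as the clocks improve. When it is below one, the expected age stays within a bounded number of periods only for a tolerance of order $1/N$.

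The results are asymptotic and do not determine subpolynomial factors, which may matter for small $N$. They also assume constant clock errors and no per-frame jitter. Sharper estimates, jitter, and multiple servers remain open.
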